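# Semilinear In-Slide Model for Microarray Normalization: A Short Proof of Asymptotic Normality up to Smoothing Bias

Claude

*Autonomous unpublished manuscript*

The semilinear in-slide model has one nuisance parameter for each group of $I$ replicated observations. The main theorem of Fan, Peng, and Huang (2005) states that the profile least squares estimator of the parametric component is asymptotically normal, with variance inflated by $I/(I-1)$. We give a short, self-contained proof of this limit, centered at an explicit smoothing bias. It holds under their conditions, read with a bounded kernel and a design supported on finitely many intervals. One deterministic matrix inequality reduces the problem to the classical central limit theorem, and heteroscedastic errors are covered by the same argument. The centering can be dropped if the bandwidth satisfies $nh^6=O(1)$, or if $nh^8\to0$ and $\mathrm E(Z|X=x)$ has a Lipschitz derivative. A counterexample shows that it cannot always be dropped under the printed conditions, so the original statement needs a correction.

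KEY WORDS: Incidental parameters; Local linear smoother; Partial consistency; Profile least squares; Projection; SLIM.

## 1. INTRODUCTION

Log-ratios measured on a cDNA microarray are distorted by the intensity of each spot and by the print-tip block in which it lies. Fan, Tam, Vande Woude, and Ren (2004) estimated these distortions from genes printed more than once on a slide. With $G$ genes and $I\ge2$ replications of each, their semilinear in-slide model (SLIM) is

$$\mathbf Y=B\boldsymbol\alpha+\mathbf Z\beta+\mathbf M+\boldsymbol\epsilon,\qquad n=GI.\tag{1}$$

Here $B=\mathbf I_G\otimes\mathbf 1_I$ assigns the gene effects $\boldsymbol\alpha$ to the spots, the $n\times d$ matrix $\mathbf Z$ has rows $Z_j^T$, and $\mathbf M=(m(X_1),\dots,m(X_n))^T$ is a smooth intensity effect. As $G\to\infty$ with $I$ fixed, the gene effects are incidental parameters in the sense of Neyman and Scott (1948).

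Fan, Peng, and Huang (2005), hereafter FPH, estimated $\beta$ by profile least squares, using a local linear smoother with bandwidth $h$. Their Theorem 1 asserts that

$$\sqrt n(\widehat\beta-\beta)\xrightarrow{D}\mathcal N\Big(0,\frac I{I-1}\sigma^2\Sigma^{-1}\Big),\tag{2}$$

where $\sigma^2$ is the error variance and $\Sigma$ is the covariance matrix of $Z-\mathrm E(Z|X)$. The difficulty is that the estimator involves a random projection whose rank is of order $n$ and which couples all of the genes. FPH started from the uniform convergence theorem of Mack and Silverman (1982) and then studied this projection entry by entry. They made a fourth-moment calculation off the diagonal, bounded each diagonal entry from below, and compared those bounds with the trace. Their heteroscedastic result needed a further eigenvalue analysis.

Several related problems have been studied. Huang and Zhang (2005) analyzed a two-way semilinear model for microarrays, and Su and Ullah (2006) established asymptotic normality of profile estimators in the panel data version of (1). Cattaneo, Jansson, and Newey (2018) treated series estimators with a number of terms proportional to $n$, using a central limit theorem for quadratic forms. Cui, Lu, and Peng (2014) obtained the factor $I/(I-1)$ for an estimator that subtracts group means and involves no kernel smoother.

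Our proof does not examine the entries of the random projection. We show that the matrix producing the profile residuals differs from subtraction of gene means by no more than the smoothing matrix itself, in Frobenius norm. That norm is of order $h^{-1/2}$, which is negligible against $\sqrt n$. What remains is a sum of $G$ iid terms.

We do not prove (2) exactly as printed, because in that generality it is false. FPH allow $nh^8\to0$ while assuming only that $\mathrm E(Z|X=x)$ is Lipschitz, and the smoothing bias can then dominate. With their conditions read as in the Appendix (a bounded kernel, and a support made of finitely many intervals), we prove the normal limit centered at that bias over their whole bandwidth range. This yields (2) in every case under these conditions in which (2) is true.

Section 2 defines the estimator and states the limit theorems. Section 3 shows that the bias term is needed, and Section 4 discusses the method. The conditions and all proofs are in the Appendix.

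## 2. PROFILE LEAST SQUARES AND ITS LIMITING DISTRIBUTION

### 2.1 The Estimator

Let $K$ be a kernel and put $u_{ij}=(X_j-X_i)/h$. The local linear smoothing matrix $S$ (Fan 1992) has entries

$$S_{ij}=(1,0)\,\Gamma_i^{-1}(1,u_{ij})^TK(u_{ij}),\qquad \Gamma_i=\sum_{j=1}^nK(u_{ij})(1,u_{ij})^T(1,u_{ij}).\tag{3}$$

Let $P$ and $\widetilde P$ be the orthogonal projections onto the column spaces of $B$ and $(\mathbf I_n-S)B$, and define

$$W=\mathbf I_n-P,\qquad Q=\mathbf I_n-\widetilde P,\qquad R=Q(\mathbf I_n-S),\qquad A=R^TR.$$

Thus $W$ subtracts gene means and $R$ produces the profile residuals. The estimator of FPH (their eq. 6) is $\widehat\beta=(\mathbf Z^TA\mathbf Z)^{-1}\mathbf Z^TA\mathbf Y$. Because $RB=0$,

$$\widehat\beta-\beta=(\mathbf Z^TA\mathbf Z)^{-1}\mathbf Z^TA(\mathbf M+\boldsymbol\epsilon),\tag{4}$$

whatever the gene effects may be. The proofs show that the inverses in (3) and (4) exist with probability tending to 1. On the remaining event, the quantities involved may be defined arbitrarily.

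### 2.2 Asymptotic Normality of the Parametric Component

As in FPH, the triples $(Z_j,X_j,\varepsilon_j)$ are iid copies of $(Z,X,\varepsilon)$ with $\mathrm E(\varepsilon|Z,X)=0$. Write

$$\Phi(x)=\mathrm E(Z|X=x),\qquad U=Z-\Phi(X),\qquad\Sigma=\mathrm E\,UU^T,$$

and decompose $\mathbf Z=\boldsymbol\Phi+\mathbf U$ accordingly. With $\|\cdot\|_F$ denoting the Frobenius norm, define the bias and the smoothing error of $\Phi$ by

$$b_n=(\mathbf Z^TA\mathbf Z)^{-1}\boldsymbol\Phi^TA\mathbf M,\qquad r_n=n^{-1/2}\|(\mathbf I_n-S)\boldsymbol\Phi\|_F.$$

Finally, let $c_n=h^2+\{\log(1/h)/(nh)\}^{1/2}$.

**Theorem 1.** Assume conditions 1–5 in the Appendix and $\operatorname{var}(\varepsilon|Z,X)=\sigma^2$. Let $h\to0$ and $nh/\log n\to\infty$, as is the case under condition 6. Then

$$\sqrt n(\widehat\beta-\beta-b_n)\xrightarrow{D}\mathcal N\Big(0,\frac I{I-1}\sigma^2\Sigma^{-1}\Big),\qquad b_n=O_p(h^2r_n)=o_p(h^3).\tag{5}$$

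Hence (2) holds whenever $\sqrt n\,b_n\xrightarrow{P}0$. This occurs in each of the following cases:

(a) $nh^6=O(1)$;

(b) $nh^8\to0$ and $r_n=O_p(c_n)$. The latter bound holds if $\Phi$ has a Lipschitz derivative.

Case (a) includes the usual bandwidth $h\asymp n^{-1/5}$. Case (b) is the setting in which the argument of FPH operates, as explained in Section 3. The errors need only two moments.

The same proof gives the counterpart of FPH's Theorem 2.

**Theorem 2.** Suppose instead that $\operatorname{var}(\varepsilon|Z,X)=\sigma^2(X)$ for a bounded function $\sigma(\cdot)$. Then Theorem 1 holds with limiting covariance $\{I/(I-1)\}^2\Sigma^{-1}V\Sigma^{-1}$, where

$$V=\frac{(I-1)^2}{I^2}\mathrm E\{\sigma^2(X)UU^T\}+\frac{I-1}{I^2}\mathrm E\{\sigma^2(X)\}\,\Sigma.$$

## 3. ROLE OF THE SMOOTHING BIAS

Equation A.2 of FPH states that the entries of $(\mathbf I_n-S)\mathbf Z-\mathbf U$ are uniformly $O_p(c_n)$. This matrix equals $(\mathbf I_n-S)\boldsymbol\Phi-S\mathbf U$, and $\|S\mathbf U\|_F=O_p(h^{-1/2})$ by (A.1) and Lemma A.2 below. Their equation therefore implies $r_n=O_p(c_n)$, so case (b) applies whenever that step of their proof is valid.

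For a function that is merely Lipschitz, however, the smoothing bias need not be of order $h^2$. The next theorem shows that no other argument can close this gap. It is not used in proving Theorems 1 and 2.

**Theorem 3.** (i) Under the assumptions of Theorem 1, (2) holds only if $\sqrt n\,b_n\xrightarrow{P}0$.

(ii) Let $I\ge2$, let $K$ satisfy condition 5, and let $h$ satisfy condition 6 with $\limsup nh^6=\infty$. Then there is a model satisfying conditions 1–4, with standard normal errors and with $m$ and $\Phi$ not depending on $n$, in which $\sqrt n(\widehat\beta-\beta)$ is not bounded in probability.

For example, part (ii) applies to $h=n^{-1/7}$. Among the bandwidths that FPH allow, those with $nh^6=O(1)$ are thus exactly the ones for which conditions 1–5 guarantee (2).

## 4. DISCUSSION

The proof separates the gene effects from the smoother. Lemma A.1 disposes of the gene effects for an arbitrary matrix $S$, and Lemma A.2 supplies crude bounds for the particular smoother. The factor $I/(I-1)$ arises because each gene contributes $I-1$ degrees of freedom to a within-gene sum of squares.

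Several ingredients are classical. The decomposition $Z=\Phi(X)+U$ and the bound on the bias by a product of two approximation errors go back to Robinson (1988) and Speckman (1988); see also Cattaneo et al. (2018, lemma 2). Lemma A.1 is a variant of known Frobenius norm perturbation bounds for projections, which are reviewed by Xu (2018), and it uses the same trace identity. The simplest of those bounds assume equal ranks. Here the rank drops, because $\mathbf I_n-S$ annihilates constants, and we use only that it cannot increase. The bumps with random signs in the proof of Theorem 3 are a standard device from minimax lower bounds.

FPH's results on estimating $m$ and on aggregation across arrays are not treated here.

## APPENDIX: PROOFS

The regularity conditions are as follows.

1. $m''$ exists and is bounded.
2. $\Sigma$ is invertible and $\Phi$ is Lipschitz.
3. $Z$ is bounded.
4. The support $\Omega$ of $X$ is a finite union of compact intervals of positive length. On $\Omega$, the density of $X$ is bounded above and bounded away from 0.
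5. $K$ is a bounded, symmetric, compactly supported density.
6. $nh^8\to0$ and $nh^2/(\log n)^2\to\infty$.

These are the conditions of FPH, with Lipschitz continuity of the density relaxed to boundedness and with two points made explicit. First, $K$ is bounded. FPH assume this, together with Lipschitz continuity of $K$, in their Lemma A.1. Second, FPH do not specify the shape of $\Omega$, but some restriction is needed for (3) to exist. If $\Omega$ has infinitely many tiny components, then a design point can be isolated, and $\Gamma_i$ singular, with probability not tending to 0.

After rescaling, we may assume that $K$ vanishes outside $[-1,1]$. The letters $c$ and $C$ denote positive constants, and $\|\cdot\|$ is the Euclidean or operator norm. For a function $q$, write $\mathbf q=(q(X_1),\dots,q(X_n))^T$.

Suppose that, given a $\sigma$-field, a matrix $T$ is fixed and the entries of a vector $\mathbf e$ are independent with mean 0 and variance at most $C$. Then the conditional mean of $\|T\mathbf e\|^2$ is at most $C\|T\|_F^2$, so

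$$\|T\mathbf e\|=O_p(\|T\|_F).\tag{A.1}$$

This applies to each column of $\mathbf U$ given all $X_j$, and to $\boldsymbol\epsilon$ given all $(Z_j,X_j)$.

**Lemma A.1.** For every $n\times n$ matrix $S$, we have $\|R-W\|_F\le\|S\|_F$.

*Proof.* From $RP=0$ we get $QP=QSP$ and $R=RW$. Because $\operatorname{rank}\widetilde P\le\operatorname{rank}P$,

$$\|\widetilde PW\|_F^2=\operatorname{tr}\widetilde P-\operatorname{tr}\widetilde PP\le\operatorname{tr}P-\operatorname{tr}\widetilde PP=\|QP\|_F^2=\|QSP\|_F^2.$$

Now $R-W=RW-W=-\widetilde PW-QSW$, and these two terms have orthogonal ranges. Hence

$$\|R-W\|_F^2\le\|QSP\|_F^2+\|QSW\|_F^2=\|QS\|_F^2\le\|S\|_F^2.\qquad\square$$

**Lemma A.2.** Assume conditions 4 and 5, $h\to0$, and $nh/\log n\to\infty$. There are events $\mathcal E_n$, determined by the $X_j$ and with probability tending to 1, on which $S$ exists and

$$\|S\|\le C,\qquad\|S\|_F^2\le C/h.$$

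Moreover, $\|(\mathbf I_n-S)\mathbf q\|$ is $o_p(\sqrt n\,h)$ if $q$ is Lipschitz, and is $O_p(\sqrt n\,h^2)$ if $q'$ is Lipschitz.

*Proof.* Choose sets $J_1,J_2\subset[0,1]$ of positive measure, a positive distance apart, on which $K$ is bounded away from 0. For small $h$, each $X_i$ admits a sign $s$ with $X_i+s[0,h]\subset\Omega$. Consider the numbers of indices $j\ne i$ with $su_{ij}\in J_1$, with $su_{ij}\in J_2$, and with $|u_{ij}|\le1$. Given $X_i$, these three counts are binomial with means between $cnh$ and $Cnh$.

By Chernoff's inequality, a binomial variable with mean $\mu$ falls outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. So the event $\mathcal E_n$ that all $3n$ counts lie between $cnh/2$ and $2Cnh$ has probability tending to 1. On this event, the entries of $\Gamma_i$ are $O(nh)$, whereas the first two counts and the symmetry of $K$ give

$$\det\Gamma_i=\sum_{j<k}K(u_{ij})K(u_{ik})(u_{ij}-u_{ik})^2\ge c(nh)^2.$$

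Thus (3) yields $|S_{ij}|\le C(nh)^{-1}\mathbf 1\{|X_i-X_j|\le h\}$. By the third count, each row and each column of $S$ has $O(nh)$ nonzero entries. Therefore $\|S\|_F^2\le C/h$, and all absolute row and column sums are bounded, which implies $\|S\|\le C$.

Next, a Lipschitz function $q$ is differentiable at almost every $x$. At such points put

$$\rho_h(x)=h^{-1}\sup\{|q(y)-q(x)-q'(x)(y-x)|:y\in\Omega,\ |y-x|\le h\}.$$

By (3), $\sum_jS_{ij}(1,u_{ij})=(1,0)$, so $S$ reproduces linear functions. Subtracting the tangent line at $X_i$ in row $i$, we obtain on $\mathcal E_n$

$$\|(\mathbf I_n-S)\mathbf q\|^2\le Ch^2\sum_{i=1}^n\rho_h(X_i)^2.$$

The functions $\rho_h$ are uniformly bounded and tend to 0 almost everywhere, so $\mathrm E\rho_h(X)^2\to0$. If $q'$ is Lipschitz, then $\rho_h\le Ch$. Both rates follow. $\square$

### Proof of Theorem 1

We work on $\mathcal E_n$. There $\|R\|\le C$, and so $\|A\mathbf v\|\le C\|(\mathbf I_n-S)\mathbf v\|$ for every $\mathbf v$. Because $A-W=R^T(R-W)+(R-W)^TW$, the two lemmas give $\|A-W\|_F\le Ch^{-1/2}$. Put

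$$\Delta=A\mathbf Z-W\mathbf U=A\boldsymbol\Phi+(A-W)\mathbf U.$$

By Lemma A.2 and (A.1),

$$\|\Delta\|_F=O_p(\sqrt n\,h+h^{-1/2})=o_p(\sqrt n),\qquad\|A\mathbf M\|=O_p(\sqrt n\,h^2)=o_p(\sqrt n).$$

Also, $\|\mathbf Z\|_F$ and $\|\boldsymbol\Phi\|_F$ are $O(\sqrt n)$. Apply the Cauchy–Schwarz inequality to $\mathbf Z^T\Delta$, and (A.1) to the other three remainders, to get

$$\begin{aligned}
\mathbf Z^TA\mathbf Z-\mathbf U^TW\mathbf U&=\mathbf Z^T\Delta+\boldsymbol\Phi^TW\mathbf U=o_p(n),\\
\mathbf Z^TA\boldsymbol\epsilon-\mathbf U^TW\boldsymbol\epsilon&=\Delta^T\boldsymbol\epsilon=o_p(\sqrt n),\\
\mathbf Z^TA\mathbf M-\boldsymbol\Phi^TA\mathbf M&=\mathbf U^TA\mathbf M=o_p(\sqrt n).
\end{aligned}\tag{A.2}$$

Index the observations by gene $g$ and replication $i$, and let $\bar U_g$ be the mean over gene $g$. Then

$$\mathbf U^TW\mathbf U=\sum_{g=1}^G\sum_{i=1}^I(U_{gi}-\bar U_g)(U_{gi}-\bar U_g)^T,\qquad\mathbf U^TW\boldsymbol\epsilon=\sum_{g=1}^G\sum_{i=1}^I(U_{gi}-\bar U_g)\varepsilon_{gi}.$$

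Both are sums of $G=n/I$ iid terms. The terms of the first have mean $(I-1)\Sigma$. Those of the second have mean 0 and covariance $\sigma^2(I-1)\Sigma$. With $H=(I-1)\Sigma/I$, the law of large numbers and the central limit theorem give

$$n^{-1}\mathbf Z^TA\mathbf Z\xrightarrow{P}H,\qquad\zeta_n:=n^{-1/2}H^{-1}\mathbf U^TW\boldsymbol\epsilon\xrightarrow{D}\mathcal N(0,\sigma^2H^{-1}).\tag{A.3}$$

By (4) and (A.2),

$$\sqrt n(\widehat\beta-\beta-b_n)=\zeta_n+o_p(1),\tag{A.4}$$

which proves the limit in (5). Finally,

$$\|\boldsymbol\Phi^TA\mathbf M\|\le\|(\mathbf I_n-S)\boldsymbol\Phi\|_F\,\|(\mathbf I_n-S)\mathbf M\|=O_p(nh^2r_n),$$

so $b_n=O_p(h^2r_n)$. Lemma A.2 gives $r_n=o_p(h)$, and it gives $r_n=O_p(h^2)$ if $\Phi'$ is Lipschitz. Case (a) follows at once. In case (b), $\sqrt n\,h^2c_n=\sqrt n\,h^4+\{h^3\log(1/h)\}^{1/2}\to0$. $\square$

### Proof of Theorem 2

Only the covariance of the terms of $\mathbf U^TW\boldsymbol\epsilon$ changes. It is now

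$$\sum_{i=1}^I\mathrm E\{\sigma^2(X_{gi})(U_{gi}-\bar U_g)(U_{gi}-\bar U_g)^T\}.$$

Substitute $U_{gi}-\bar U_g=(1-1/I)U_{gi}-I^{-1}\sum_{k\ne i}U_{gk}$. The cross terms vanish by independence, and the sum equals $IV$. The limiting covariance is therefore $H^{-1}VH^{-1}$. $\square$

### Proof of Theorem 3

(i) Suppose that (2) holds. By (A.4), $\sqrt n\,b_n$ is tight. By (A.3), it then differs by $o_p(1)$ from

$$\eta_n=n^{-1/2}H^{-1}\boldsymbol\Phi^TA\mathbf M\,\mathbf 1_{\mathcal E_n},$$

which depends only on the $X_j$. Let $(\zeta,\eta)$ be any subsequential limit in law of $(\zeta_n,\eta_n)$. We have $\mathrm E(\zeta_n|\eta_n)=0$, and $\zeta_n$ is bounded in $L^2$. Testing against bounded continuous functions of $\eta_n$ therefore gives $\mathrm E(\zeta|\eta)=0$.

By (2) and (A.4), $\zeta+\eta$ has the same normal law as $\zeta$. Hence $\eta\in L^2$ and

$$\mathrm E\|\zeta\|^2=\mathrm E\|\zeta+\eta\|^2=\mathrm E\|\zeta\|^2+\mathrm E\|\eta\|^2.$$

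So $\eta=0$, and $\sqrt n\,b_n\xrightarrow{P}0$.

(ii) Take $d=1$ and $Z=\Phi(X)+U$, where $X$ is uniform on $[0,1]$, $U$ is a fair sign, $\varepsilon$ is standard normal, and the three are independent. We first find, for each large $n$, an oscillating function of which $R$ retains a fixed fraction. We then build $\Phi$ and $m$ from these functions.

Let $\psi(x)=\sin^3(2\pi x)$ on $[0,1]$ and $\psi=0$ elsewhere. This function is $C^2$, and $\psi(X)$ is symmetric with variance $5/16$. For a constant $L$ to be chosen, put $N=\lceil L/h\rceil$ and

$$q=\sum_{l=1}^N\omega_l\psi_l,\qquad\psi_l(x)=\psi(Nx-l+1),$$

where the $\omega_l$ are fair signs, independent of one another and of the data. For every choice of signs, $q(X)$ has the law of $\psi(X)$. Summing over genes, we get

$$n^{-1}\|W\mathbf q\|^2\xrightarrow{P}\frac5{16}\Big(1-\frac1I\Big)>\Big(\frac38\Big)^2.$$

The vectors $\boldsymbol\psi_l$ have disjoint supports. By Chernoff's inequality, $\max_l\|\boldsymbol\psi_l\|^2\le2n/N$ with probability tending to 1. On the intersection of that event with $\mathcal E_n$, Bessel's inequality and the two lemmas give

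$$\mathrm E_\omega\|(R-W)\mathbf q\|^2=\sum_l\|(R-W)\boldsymbol\psi_l\|^2\le\frac{2n}N\|R-W\|_F^2\le\frac{Cn}L,$$

where $C$ does not depend on $L$. Fix $L=256C$. By Markov's inequality, $\|(R-W)\mathbf q\|\le\sqrt n/8$ with probability at least $3/4-o(1)$. Hence, for all large $n$,

$$\Pr\big(\mathcal E_n,\ \|R\mathbf q\|^2\ge n/16\big)\ge1/2.\tag{A.5}$$

Choose sample sizes $n_1<n_2<\cdots$ for which (A.5) holds and whose bandwidths $h_k$ satisfy $n_kh_k^6\ge k^{10}$. Let $q_k$ and $N_k$ be the corresponding $q$ and $N$. With further independent fair signs $s_k$ and $t_k$, define

$$\Phi=\sum_{k\ge1}\frac{s_kq_k}{k^2N_k},\qquad m=\sum_{k\ge1}\frac{t_kq_k}{k^2N_k^2}.$$

Because $|q_k^{(j)}|\le CN_k^j$ for $j=0,1,2$, every choice of signs gives $\Phi\in C^1[0,1]$, $m\in C^2[0,1]$, and $\mathrm E\,m(X)=0$. Thus conditions 1–4 hold, with $\Sigma=1$.

At sample size $n_k$, hold everything fixed except $(s_k,t_k)$. The average of $s_kt_k\boldsymbol\Phi^TA\mathbf M$ over the four values of this pair is $k^{-4}N_k^{-3}\|R\mathbf q_k\|^2$. So $|\boldsymbol\Phi^TA\mathbf M|$ is at least that large for one of the four values. Moreover,

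$$k^{-4}N_k^{-3}n_k/16\ge ck^{-4}n_kh_k^3\ge ck\sqrt{n_k}.$$

By (A.5), the event $\mathcal E_{n_k}\cap\{|\boldsymbol\Phi^TA\mathbf M|\ge ck\sqrt{n_k}\}$ therefore has probability at least $1/8$.

Let $p_k$ be the conditional probability of this event given all of the signs defining $\Phi$ and $m$. Since $\mathrm E\,p_k\ge1/8$, bounded convergence shows that $p_k\not\to0$ for some choice of these signs. Fix that choice. Then $n^{-1/2}\boldsymbol\Phi^TA\mathbf M$ is not tight. By (A.3) and (A.4), neither $\sqrt n\,b_n$ nor $\sqrt n(\widehat\beta-\beta)$ is tight. $\square$
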